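# One Activation, One Expert: The Scaling Hierarchy of Feedforward Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedforward network (FFN) layers differ in their activations, their multiplicative branches and their gates. We determine which of these choices can change the power law relating width to approximation error, for every target and with polynomially bounded weights.

The main result is a *weight-sharing theorem*. One set of weights, evaluated with $K$ different activations, can compute $K$ arbitrary, unrelated networks at almost no cost in width. For piecewise smooth activations with regular tails, this holds exactly when no nontrivial linear combination of them is a piecewise polynomial. For GELU, SiLU and tanh the overhead is polylogarithmic. Mixture of Activations (MoA) over such a dictionary therefore has the same approximation exponents as a mixture of $K$ independent experts.

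Without gates, the choice of activation largely disappears: GELU, SiLU, tanh, SwiGLU and learnable activations have equal exponents on every target. The resulting equivalence classes form one infinite chain, and we prove that every link is strict.

## 1 Introduction

Transformer FFNs have moved from ReLU to GELU and then to SwiGLU. Wang et al. [1] continue this line with learnable activations (LA), which combine a dictionary of activations, and with MoA, which lets each token choose the combination. They prove that the fixed-activation, LA and MoA classes are strictly nested, using discontinuities of derivatives.

Two questions behind that work are not settled by strict inclusion. The first is whether a more expressive layer has a better *scaling law*. The second concerns the defining feature of MoA. A mixture of experts (MoE) gives each expert its own weights, whereas MoA makes all activations use the same weights. Since GELU and SiLU are nearly the same function, one might expect their outputs to be tightly coupled.

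We answer both questions at the level of approximation. **Our contributions** are the following.

- We prove that **one set of weights can hold $K$ unrelated networks**, selected by the activation, and we characterize the dictionaries for which this is possible (Theorems 4.1 and 4.2). For these dictionaries MoA is equivalent to MoE under any bounded gating rule.
- We show that **the formulas of the activations do not matter** beyond a rank condition. The exponent on each target is determined by the number of nonlinear branches and the number of gates (Theorem 4.4). The simulations preserve depth.
- We prove that **both numbers do matter**, in lexicographic order (Theorem 4.5). Each further independent activation strictly strengthens MoA, although it adds nothing to LA. One further nonlinear branch is stronger than any fixed number of gates.

## 2 Related Works

**Comparing activation functions.** Every continuous nonpolynomial activation is universal [2], and smooth ones attain the classical rates on Sobolev balls [3]. Such results do not compare activations on an individual target. Simulations between activation families appear in [4, 5, 6, 7]. They use extra depth, apart from cases such as replacing ReLU by a rescaled GELU. The standard simulation at equal depth has polynomial cost [8], which does not preserve exponents. Spline activations are compared in [9], and the spline part of our chain is essentially known. Queiruga [10] obtains a better one-dimensional exponent for ReLU-based gated linear units than for ReLU networks. *Here* the depth is unchanged, the cost is subpolynomial, and the advantage in [10] is shown to vanish for smooth activations.

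**Several models in shared weights.** MoE uses separate parameters [11]. Parameter superposition stores several models in one matrix and retrieves them with linear keys [12]. In signal processing, superframes let one coefficient sequence encode several signals [13]. Our proof combines that idea with a reproducing formula of ridgelet type [14] and with geometric refinement near singularities, as in Newman's approximation of $|t|$ [15]. *The new point* is that the activation alone can act as the key, for arbitrary networks and at nearly their original width.

**Lower bounds for ridge sums.** Sharp worst-case bounds are known for sums of univariate [16] and multivariate [17] ridge functions. That such sums satisfy differential equations is classical [18]. *We* use a quantitative form of this fact to treat explicit targets and gated approximants.

## 3 Method

**Notations.** Let $\Omega=[-1,1]^d$ and $\bar x=(x,1)$. The gate $\phi$ is fixed to be sigmoid or tanh. Standard basis vectors are written $e_c$. Constants $C$ may depend on the designs and on $\delta$, but not on $d,m,B,\varepsilon$ or $R$.

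### 3.1 Activations

A continuous function $\sigma:\mathbb R\to\mathbb R$ is **admissible** if there is a finite set $S$ of breakpoints such that $\sigma$ is $C^\infty$ on the closure of each component of $\mathbb R\setminus S$, and

$$|\sigma^{(k)}(t)|\le A_k(1+|t|)^{p-k}\qquad(t\notin S,\ k\ge0)$$

for some integer $p\ge1$ and constants $A_k$. It is **regular** if moreover $A_k\le A^{k+1}k!$ and only finitely many of its derivatives jump. It is a **spline** if every piece is a polynomial.

All activations in [1] are regular. For GELU, SiLU and tanh this follows from Cauchy's estimates on a region $|\mathrm{Im}\,z|<c(1+|\mathrm{Re}\,z|)$. ELU and softsign are admissible, while $\sin$ is not.

A dictionary is **independent** if no nontrivial linear combination of its members is a spline. The dictionary $\{\mathrm{GELU},\mathrm{SiLU},\tanh\}$ is independent. Indeed, an analytic spline is a polynomial, only tanh has a pole at $i\pi/2$, only SiLU has one at $i\pi$, and GELU is not a polynomial.

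### 3.2 Designs

Let $\mathcal V$ be a finite-dimensional space of admissible functions, and let $\mathcal V_0$ be its subspace of splines. A **design** with $b\ge1$ nonlinear branches and $K$ slots is a list of units

$$U_c(y_1,\dots,y_b;z)\in\mathcal V^{\otimes b}\otimes\mathbb R[z],\qquad c\in[K].$$

Thus a unit is a sum of products of $b$ activations and a polynomial in finitely many linear branches $z$. The **rank** $\kappa$ of the design is the dimension of the span of the $U_c$ in $(\mathcal V/\mathcal V_0)^{\otimes b}\otimes\mathbb R[z]$.

A layer of width $m$ computes

$$f(x)=\sum_{c=1}^K\pi_c(x)F_c(x),\qquad F_c(x)=\sum_{j=1}^m a_j\,U_c(W_j\bar x).$$

The weights $a_j,W_j$ are the same in every slot. The layer is **static** if the $\pi_c$ are trainable constants, and **gated** if $\pi_c(x)=\phi(u_c^\top\bar x)$.

In the terminology of [1], the units $\sigma_c(y)$ give Type-I LA and MoA. The units $\mathrm{SiLU}(y_1)\sigma_c(y_2)$ give the one-sided variants, and $\sigma_k(y_1)\sigma_\ell(y_2)$ with $k\le\ell$ give the quadratic variants. SwiGLU has the single unit $\mathrm{SiLU}(y)z$, so it has $b=1$.

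**Reference classes.** Let $\mathcal S_k$ denote one-hidden-layer networks with activation $\mathrm{ReLU}^k$. Let $\mathcal E_{b,K}$ denote mixtures of $K$ experts with *separate* weights:

$$\sum_{c=1}^K\phi(u_c^\top\bar x)\sum_{j=1}^m a_{cj}\prod_{i=1}^b\tanh(w_{cji}^\top\bar x).$$

The class $\mathcal E_{b,0}$ has one expert and no gate.

### 3.3 Comparing Designs

Write $\mathcal A^{(m,B)}$ for the layers of type $\mathcal A$ with width at most $m$ and all parameters bounded by $B\ge1$. Fix a probability measure $\mu$ on $\Omega$ and a target $f\in L^q(\mu)$, where $1\le q\le\infty$. Its **scaling exponent** is

$$\alpha_{\mathcal A}(f)=\sup\Big\{\alpha\ge0:\ \exists M\ \forall m,\ \ \mathrm{dist}\big(f,\mathcal A^{(m,Mm^M)}\big)\le Mm^{-\alpha}\Big\}.$$

Polynomially bounded weights correspond to $O(\log m)$ bits per parameter, a standard convention [19].

For an accuracy $\varepsilon\in(0,1]$, put $R=2dmB/\varepsilon$. We write $\mathcal A\preceq\mathcal B$ if for every $\delta>0$ there is $C$ with the following property. Every member of $\mathcal A^{(m,B)}$ is uniformly within $\varepsilon$, on $\Omega$, of a $\mathcal B$-layer with width at most $CmR^\delta$ and parameters at most $R^C$.

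This relation is transitive, and we write $\sim$ when it holds in both directions. Taking $\varepsilon=m^{-\alpha}$ makes $R$ polynomial in $m$, so the new width is $O(m^{1+\delta'})$ with $\delta'$ arbitrarily small. Hence

$$\mathcal A\preceq\mathcal B\quad\Longrightarrow\quad\alpha_{\mathcal A}(f)\le\alpha_{\mathcal B}(f)\quad\text{for all }d,\mu,q,f.$$

We write $\mathcal A\prec\mathcal B$ if $\mathcal A\preceq\mathcal B$ and some bounded target has $\alpha_{\mathcal A}(f)<\infty=\alpha_{\mathcal B}(f)$ in $L^2$ of the uniform measure.

## 4 Theory

### 4.1 Several Networks in One Set of Weights

Write a dictionary as $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_K)$, and define

$$Z=\{\gamma\in\mathbb R^K:\gamma^\top\boldsymbol\sigma\text{ is a spline}\},\qquad L=Z^\perp.$$

The dictionary is independent exactly when $L=\mathbb R^K$.

**Theorem 4.1 (Weight sharing).** *Let $\boldsymbol\sigma$ and $\boldsymbol\tau=(\tau_1,\dots,\tau_K)$ have admissible components, and let $\boldsymbol\tau$ take values in $L$. For every $\delta>0$ there is $C$ such that, for all $R\ge2$, there are $N\le CR^\delta$ and real numbers $a_i,\lambda_i,\beta_i$ bounded by $R^C$ with*

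$$\Big|\sum_{i=1}^N a_i\,\sigma_c(\lambda_it+\beta_i)-\tau_c(t)\Big|\le\frac1R\qquad\text{for all }|t|\le R\text{ and all }c\in[K].$$

*If all components are regular, one can take $N\le C\log^3R$.*

*Conversely, if $v\notin L$, the conclusion fails for $\boldsymbol\tau(t)=t^kv$ for some $k$. Thus it holds for all admissible $\boldsymbol\tau$ if and only if the dictionary is independent.*

For example, there are $O(\log^3R)$ neurons that compute $\mathrm{ReLU}(t)$ when run with GELU, $t^2$ when run with SiLU, and $0$ when run with tanh, all to accuracy $1/R$.

**Theorem 4.2 (One slot, one expert).** *Consider a design with $b$ nonlinear branches. Let $\mathcal C$ be a set of slots whose units are linearly independent in $(\mathcal V/\mathcal V_0)^{\otimes b}\otimes\mathbb R[z]$. For each $c\in\mathcal C$, let $G_c$ be a static layer of any fixed design with $b$ nonlinear branches, with width $m$ and parameters at most $B$.*

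*For every $\delta>0$ there is one set of weights, of width at most $CmR^\delta$ and size at most $R^C$, such that*

$$\sup_\Omega|F_c-G_c|\le\varepsilon\qquad\text{for all }c\in\mathcal C.$$

*For regular activations, width $Cm\log^{3b}R$ suffices.*

The gates do not appear in this statement. When $\kappa=K$, shared weights therefore reproduce separate experts under any bounded gates, including softmax, top-$k$ routing and the product gates of bi-sided MoA.

For SwiGLU experts there is also an elementary version with constant overhead. It covers the full six-element dictionary used for one-sided MoA in [1].

**Proposition 4.3.** *Suppose no nontrivial linear combination of the admissible functions $\sigma_1,\dots,\sigma_K$ is constant. Then every mixture of $K$ SwiGLU experts with bounded gates and total width $M$ is a uniform limit on $\Omega$ of one-sided MoA layers of width $2KM$ with the same gates.*

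The proofs are in Appendix A.1.

**Main insight of the construction.** Finite differences remove the kinks and the growth of the dictionary, leaving a localized vector-valued function $\boldsymbol\psi$. At a given frequency, different dilations of $\boldsymbol\psi$ feed the slots in different proportions. Independence makes the matrix of these proportions invertible on a narrow band, so each slot can be addressed separately there. Logarithmically many bands cover the target. Within each band the target is concentrated near its breakpoints, so few neurons are needed.

### 4.2 The Scaling Hierarchy

**Theorem 4.4 (Classification).** *For every design with $b$ nonlinear branches, $K$ slots and rank $\kappa\ge1$,*

$$\text{static layers}\ \sim\ \mathcal E_{b,0},\qquad\qquad\mathcal E_{b,\kappa}\ \preceq\ \text{gated layers}\ \preceq\ \mathcal E_{b,K}.$$

*For regular activations these simulations have polylogarithmic overhead.*

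*If $\sigma$ is a spline of degree $k\ge1$ whose $k$-th derivative jumps, then the static layers with units $\sigma(y)$ and $\sigma(y)z$ are equivalent to $\mathcal S_k$ and $\mathcal S_{k+1}$, respectively.*

**Theorem 4.5 (Strict hierarchy).**

$$\mathcal S_1\prec\mathcal S_2\prec\cdots\prec\mathcal E_{1,0}\prec\mathcal E_{1,1}\prec\mathcal E_{1,2}\prec\cdots\prec\mathcal E_{2,0}\prec\mathcal E_{2,1}\prec\cdots\prec\mathcal E_{3,0}\prec\cdots$$

*More precisely, let $b\ge1$ and $K\ge0$. Choose distinct $\theta_0,\dots,\theta_K\in(-1,1)$, and let $\phi_\infty(t)=\lim_{\lambda\to\infty}\phi(\lambda t)$. The target*

$$T(x)=\prod_{i=1}^{b+1}\ \sum_{c=0}^K\phi_\infty(x_i-\theta_c)$$

*on $[-1,1]^{b+1}$ has infinite exponent for $\mathcal E_{b,K+1}$ and exponent at most $(b+1)/2$ for $\mathcal E_{b,K}$.*

The proofs are in Appendix A.2. The table places familiar layers on the chain. LA dictionaries are assumed to contain a non-spline, and MoA dictionaries consist of $n$ independent activations.

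| Layer | Level |
|---|---|
| ReLU, LeakyReLU | $\mathcal S_1$ |
| ReLU², ReGLU | $\mathcal S_2$ |
| GELU, SiLU, tanh, ELU, SwiGLU, GEGLU, Type-I LA | $\mathcal E_{1,0}$ |
| Type-I MoA | $\mathcal E_{1,n}$ |
| $\mathrm{SiLU}(y_1)\mathrm{SiLU}(y_2)$, one-sided LA, quadratic LA | $\mathcal E_{2,0}$ |
| One-sided MoA | $\mathcal E_{2,n}$ |
| Quadratic MoA | $\mathcal E_{2,n(n+1)/2}$ |

The six-element dictionary of [1] contains three splines and has rank three. Its Type-I MoA lies between $\mathcal E_{1,3}$ and $\mathcal E_{1,6}$, hence strictly above SwiGLU and strictly below one-sided LA.

**Main insight of the separation.** The target has a corner at every point of a grid, and $K$ gate hyperplanes must miss one of these points. Near that corner the gates are almost polynomials. The whole layer then nearly solves a constant-coefficient differential equation of order $O(m\log m)$. Solutions of an equation of order $N$ cannot resolve a corner below scale $1/N$.

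**Deep models.** The simulations are uniform, and the dimension enters only through $R$. Each neuron is replaced separately, so they also apply to vector outputs. Suppose the FFN inputs of a Transformer stay bounded, and an error $\eta$ in every FFN moves the model output by at most $\Gamma\eta$. Equivalent regular designs can then be exchanged at a width factor $C\log^{3b}(\Gamma R)$, with depth and attention unchanged.

**Scope.** Strictness is proved for a single layer, with gate slopes that may grow with the width. The equivalences concern function values, so they are consistent with the $W^{1,\infty}$ separations of [1]. Some restriction on weights is needed in this generality: a Schwartz activation can contain a tiny copy of every polynomial with rational coefficients, in the manner of [20].

## 5 Conclusion

An independent activation is worth one expert when it has its own gate, and it leaves the scaling exponent unchanged when it is added to a static mixture that already contains a non-spline. Sharing projections costs MoA only a subpolynomial factor in width, and a polylogarithmic one for GELU, SiLU and tanh. These statements concern approximation, and the constants can be large. Whether training finds weights that separate the slots remains open.

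## Appendix A: Proofs

### A.1 Proofs in Section 4.1

**Additional notations.** A *combination* of $\boldsymbol\sigma$ is a sum $\sum_ia_i\boldsymbol\sigma(\lambda_it+\beta_i)$ with scalar coefficients. A vector function is *cheap* if, for every $R\ge2$, it is within $1/R$ on $[-R,R]$ of a combination with $O(1)$ terms and parameters $R^{O(1)}$. Cheap functions form a linear space that is closed under translation. We use $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$.

Choose $p$ to bound the growth exponents of $\boldsymbol\sigma$ and $\boldsymbol\tau$ and the degrees of the splines $\gamma^\top\boldsymbol\sigma$, $\gamma\in Z$. In the regular case, let $p$ also bound the orders of all jumps of $\boldsymbol\sigma$.

We work with a smoothness order $n\ge2$. The quantities $C$ and $\Lambda\ge n$ may increase from line to line and may depend on $n$. **In the regular case, $C$ is independent of $n$ and $\Lambda\le Cn$.** This follows at each step from $k!\le n^k$ for $k\le n$ and from Leibniz's rule, which turns derivative bounds $\Lambda_1^k$ and $\Lambda_2^k$ into $(\Lambda_1+\Lambda_2)^k$.

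#### A.1.1 Localizing the Dictionary

**Lemma A.1.** *Let $k\ge1$ and $J_{s,k}=\boldsymbol\sigma^{(k)}(s+)-\boldsymbol\sigma^{(k)}(s-)$. Then $J_{s,k}\,\mathrm{sgn}(t)\,t^k$ is cheap.*

*Proof.* Put

$$D_h(t)=h^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki\boldsymbol\sigma(s+iht).$$

If $|t|\le R$ and $|h|R$ is small, all arguments lie in one closed piece adjacent to $s$. Hence $D_h(t)=t^k\boldsymbol\sigma^{(k)}(s\pm)+O(|h|R^{k+1})$, where the sign is that of $ht$. Use $D_h-D_{-h}$ with $h=cR^{-k-2}$ and $c>0$ small. ∎

**Lemma A.2.** *There is a cheap $\boldsymbol\psi\in C^n(\mathbb R;\mathbb R^K)$ such that:*

1. *$\gamma^\top\boldsymbol\psi\equiv0$ if and only if $\gamma\in Z$;*
2. *$|\boldsymbol\psi^{(k)}(t)|\le A'_k(1+|t|)^{-k-2}$ for $k\le n$.*

*In the regular case one $\boldsymbol\psi$ works for all $n$, with $A'_k\le C^{k+1}k!$.*

*Proof.* Let $n'=\max(n,p)$ in general and $n'=p$ in the regular case. Put $r=n'+2$ and $\Delta g(t)=g(t+1)-g(t)$. Define

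$$\mathbf v(t)=\boldsymbol\sigma(t)-\sum_{s\in S}\sum_{k=1}^{n'}\frac{J_{s,k}}{2\,k!}\,\mathrm{sgn}(t-s)(t-s)^k,\qquad\boldsymbol\psi=\Delta^r\mathbf v.$$

Both are cheap by Lemma A.1. The correction removes all jumps up to order $n'$. Thus $\mathbf v\in C^{n'}$, and $\mathbf v\in C^\infty$ in the regular case.

The correction has degree less than $r$. For large $|t|$, therefore, $\boldsymbol\psi^{(k)}(t)$ is an average of $\boldsymbol\sigma^{(k+r)}$ over $[t,t+r]$. Since $r\ge p+2$, this gives property 2. In the regular case the averaging formula holds for all $t$, and $A'_k\le C A_{k+r}(1+r)^{k+2}\le C^{k+1}k!$.

If $\gamma\in Z$, then $\gamma^\top\mathbf v$ is a $C^{n'}$ spline of degree at most $n'$. It is a polynomial, and $\Delta^r$ annihilates it.

Conversely, suppose $g=\gamma^\top\mathbf v$ satisfies $\Delta^rg=0$. For $t\notin S+\mathbb Z$, the sequence $\ell\mapsto g^{(r)}(t+\ell)$ has zero $r$-th difference and tends to zero. It is a polynomial in $\ell$, so it vanishes. By continuity $g^{(r)}=0$ off $S$. Hence $g$ is a spline and $\gamma\in Z$. ∎

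#### A.1.2 One Frequency Band

**Lemma A.3.** *Let $g$ be $C^k$ on each of $(-\infty,0]$ and $[0,\infty)$, with $\|t^jg^{(j)}\|_1\le Q\Lambda^j$ for $j\le k$. Then $\hat g$ is $C^k$ away from $0$, and $|\xi^k\hat g^{(k)}(\xi)|\le Q(\Lambda+k)^k$.*

*Proof.* As a distribution, $(-1)^k\xi^k\hat g^{(k)}$ is the Fourier transform of

$$(t^kg)^{(k)}=\sum_{j=0}^k\binom kj\frac{k!}{j!}\,t^jg^{(j)}.$$

No point mass occurs, because the first $k-1$ derivatives of $t^kg$ are continuous. The right side is integrable, and $k!/j!\le k^{k-j}$. ∎

If $L=\{0\}$, the approximation claim in Theorem 4.1 is trivial. Otherwise identify $L$ with $\mathbb R^\rho$. By Lemma A.2, $\boldsymbol\psi$ takes values in $L$ and its $\rho$ coordinates are linearly independent. They are real, so they are also independent over $\mathbb C$, and so are their continuous Fourier transforms. Hence there are nonzero $\xi_1,\dots,\xi_\rho$ for which the vectors $\hat{\boldsymbol\psi}(\xi_i)$ form a basis of $\mathbb C^\rho$.

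Set $\boldsymbol\psi_i(t)=\boldsymbol\psi(t/\xi_i)$. Let $M(\omega)$ be the matrix with columns $\hat{\boldsymbol\psi}_i(\omega)=|\xi_i|\hat{\boldsymbol\psi}(\xi_i\omega)$. It is invertible on $I=[1/q,q]$ for some $q\in(1,2]$. By Lemma A.3 it is $C^n$ there, and real analytic in the regular case. Therefore

$$\|\boldsymbol\psi_i^{(k)}\|_\infty+\sup_I\|(M^{-1})^{(k)}\|\le C\Lambda^k\qquad(k\le n).\tag{1}$$

**Lemma A.4.** *Let $\hat{\mathbf g}\in C^n(\mathbb R;\mathbb C^\rho)$ be supported in $I$, with $\|\hat{\mathbf g}^{(k)}\|_\infty\le Q\Lambda^k$ for $k\le n$. For $X\ge2$, the function $\mathbf g$ is uniformly within $CQ\Lambda X^{1-n}$ of a sum of at most $C\Lambda^2X^2$ terms $a\,\boldsymbol\psi_i(t-\beta)$, with $a\in\mathbb C$, $|a|\le CQ$ and $|\beta|\le2\Lambda X$.*

*Proof.* Define $\mathbf w$ by $\hat{\mathbf w}=M^{-1}\hat{\mathbf g}$ on $I$ and $\hat{\mathbf w}=0$ elsewhere. Then

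$$\mathbf g(t)=\sum_{i=1}^\rho\int w_i(\beta)\,\boldsymbol\psi_i(t-\beta)\,d\beta.$$

By (1), $\|\hat{\mathbf w}^{(k)}\|_\infty\le CQ(2\Lambda)^k$. Integration by parts gives

$$|w_i(\beta)|\le CQ\min\{1,(2\Lambda/|\beta|)^n\},\qquad\|w_i\|_1\le CQ\Lambda.\tag{2}$$

The spectrum of $w_i$ lies in $[-2,2]$, so Bernstein's inequality gives $\|w_i^{(k)}\|_1\le2^k\|w_i\|_1$. For each $t$, the integrand $u(\beta)=w_i(\beta)\boldsymbol\psi_i(t-\beta)$ thus satisfies $\|u^{(n)}\|_1\le CQ\Lambda(2\Lambda)^n$.

Take $h=1/(\Lambda X)$. By Poisson summation,

$$\Big|h\sum_{\ell\in\mathbb Z}u(\ell h)-\int u\Big|\le\sum_{\nu\ne0}|\hat u(2\pi\nu/h)|\le4\Big(\frac h{2\pi}\Big)^n\|u^{(n)}\|_1\le CQ\Lambda X^{-n}.$$

By (2), the terms with $|\ell h|>2\Lambda X$ contribute at most $CQ\Lambda X^{1-n}$. At most $4\Lambda^2X^2+1$ terms remain for each $i$. ∎

#### A.1.3 Proof of Theorem 4.1

**Step 1: spatial cutoffs.** Convolve the unit step with $n+1$ copies of the uniform density on $[0,1/(n+1)]$. This standard construction gives a nondecreasing $\chi\in C^n$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\chi^{(k)}|\le(2n+2)^k$ for $k\le n$.

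Multiply $\boldsymbol\tau$ by $\chi(2+t/R)\chi(2-t/R)$, which equals $1$ on $[-R,R]$. Place a rescaled copy of $\chi$ in the middle third of each gap between consecutive breakpoints of $\boldsymbol\tau$. This splits the product into a fixed number of functions, each with at most one breakpoint.

It suffices to treat one of them, translated so that its breakpoint is $0$. Call it $\mathbf u$. It takes values in $L$ and is supported in $|t|\le CR$. Admissibility and Leibniz's rule give

$$\|t^k\mathbf u^{(k)}\|_1\le CR^{p+1}\Lambda^k\qquad(k\le n).\tag{3}$$

Also, $\mathbf u$ is continuous and $\mathbf u''$ is a measure of total variation at most $C\Lambda^2R^{p+1}$. Hence

$$|\hat{\mathbf u}(\xi)|\le C\Lambda^2R^{p+1}/(1+\xi^2).\tag{4}$$

**Step 2: frequency cutoffs.** Let $\vartheta$ be the affine rescaling of $\chi$ that rises on $[1/q,1]$. Put $\varphi(\omega)=\vartheta(\omega)-\vartheta(\omega/q)$, which is supported in $I$. The sum $\sum_{|j|\le J}\varphi(\xi/q^j)$ telescopes. It lies in $[0,1]$ and equals $1$ on $[q^{-J},q^J]$.

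Take $J=\lceil(p+4)\log_qR\rceil$ and define $\hat{\mathbf g}_j(\omega)=q^j\varphi(\omega)\hat{\mathbf u}(q^j\omega)$. Since $\mathbf u$ is real, Fourier inversion and (4) give

$$\sup_t\Big|\mathbf u(t)-2\,\mathrm{Re}\sum_{|j|\le J}\mathbf g_j(q^jt)\Big|\le C\Lambda^2R^{p+1}q^{-J}\le C\Lambda^2R^{-3}.$$

By (3) and Lemma A.3, after enlarging $\Lambda$, each $\mathbf g_j$ satisfies the hypothesis of Lemma A.4 with $Q=CR^{2p+5}$.

**Step 3: counting.** Apply Lemma A.4 with $X=2R^{(2p+8)/(n-1)}$. Since $\boldsymbol\psi$ is real, taking real parts affects only the coefficients. We obtain a real combination of $\boldsymbol\psi$ with

$$\text{at most }CJ\Lambda^2X^2\text{ terms},\qquad\text{error at most }C(\Lambda^2+J\Lambda)R^{-3}.$$

In general, fix $n$ with $2(2p+8)/(n-1)<\delta$. The number of terms is then at most $CR^\delta$. In the regular case take $n=2+\lfloor\log R\rfloor$. Then $X=O(1)$ and $\Lambda=O(\log R)$, so there are $O(\log^3R)$ terms.

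In both cases the parameters are at most $R^C$, and the total error is at most $1/(2R)$ for $R\ge R_0$. For smaller $R$, use the construction at $R_0$. Finally, $\boldsymbol\psi$ is cheap. Each term can be replaced by $O(1)$ terms of $\boldsymbol\sigma$, to accuracy $R^{-C'}$ on $[-R^{C'},R^{C'}]$. A large enough $C'$ adds error at most $1/(2R)$.

**The converse.** Let $v\notin L$, and choose $\gamma\in Z$ with $\gamma^\top v=1$. Suppose $\gamma^\top\boldsymbol\sigma$ has degree less than $k$ and at most $s\ge1$ breakpoints. Applying $\gamma^\top$ to an $N$-term combination gives a spline of degree less than $k$ with at most $sN$ breakpoints. It is a polynomial on some subinterval of $[0,1]$ of length $1/(sN+1)$. By scaling, its uniform distance from $t^k$ there is at least $c(sN+1)^{-k}$. Accuracy $1/R$ therefore forces $N\ge c'R^{1/k}$ for large $R$. ∎

#### A.1.4 Proof of Theorem 4.2

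Each $G_c$ is a sum of $O(m)$ terms

$$a\,\tau_1(y_1)\cdots\tau_b(y_b)\,z_1\cdots z_e.$$

Here the $y_i$ and $z_i$ are affine functions bounded by $R$ on $\Omega$, and $|a|\le R^C$. The number $e$ is bounded and the $\tau_i$ come from a fixed finite set. It suffices to produce one such term in one slot of $\mathcal C$, and zero in the other slots of $\mathcal C$, to accuracy $R^{-C'}$ for any prescribed $C'$.

**Step 1: removing linear branches.** Let $\widetilde\tau$ be an antiderivative of $\tau$. It is admissible, and it is regular if $\tau$ is. For $0<h\le1$ and polynomially bounded $y,z$,

$$\Big|\frac{\widetilde\tau(y+hz)-\widetilde\tau(y)}h-\tau(y)z\Big|\le hR^C.\tag{5}$$

The function $y+hz$ is again affine in $x$. Applying (5) a total of $e$ times, with polynomially small steps, replaces the term by $2^e$ terms without linear factors. We may therefore assume $e=0$.

**Step 2: addressing a slot.** Choose a basis $v_1,\dots,v_D$ of $\mathcal V$ such that $v_{\rho+1},\dots,v_D$ is a basis of $\mathcal V_0$. For this dictionary, $L=\mathrm{span}(e_1,\dots,e_\rho)$. Expand

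$$U_c(y;z)=\sum_{\iota\in[D]^b}P_{c,\iota}(z)\prod_{i=1}^b v_{\iota_i}(y_i).$$

The independence hypothesis says that the vectors $(P_{c,\iota}(z^0))_{c\in\mathcal C}$ span $\mathbb R^{\mathcal C}$, as $\iota$ ranges over $[\rho]^b$ and $z^0$ over real points.

Fix one pair $(\iota,z^0)$. For each branch $i$, Theorem 4.1, applied with a power of $R$, gives a combination with parameters $(a_{i\ell},\lambda_{i\ell},\beta_{i\ell})_{\ell\le N}$ that approximates $\tau_i\,e_{\iota_i}$.

Form one neuron for each $(\ell_1,\dots,\ell_b)\in[N]^b$. Give it output weight $\prod_ia_{i\ell_i}$, nonlinear inputs $\lambda_{i\ell_i}y_i+\beta_{i\ell_i}$, and constant linear input $z^0$. In slot $c$ these neurons compute

$$\sum_{\iota'\in[D]^b}P_{c,\iota'}(z^0)\prod_{i=1}^b\Big(\sum_\ell a_{i\ell}\,v_{\iota'_i}(\lambda_{i\ell}y_i+\beta_{i\ell})\Big).$$

The $i$-th factor approximates $\tau_i(y_i)$ if $\iota'_i=\iota_i$, and zero otherwise. All factors are polynomially bounded. The output is therefore $P_{c,\iota}(z^0)\prod_i\tau_i(y_i)$, up to any prescribed inverse power of $R$.

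A fixed linear combination of $|\mathcal C|$ such blocks selects any one slot. Each term costs $O(N^b)$ neurons. This is at most $CR^\delta$ if Theorem 4.1 is used with a small enough exponent, and at most $C\log^{3b}R$ in the regular case. ∎

#### A.1.5 Proof of Proposition 4.3

The derivatives $\sigma_c'$ are linearly independent off the breakpoints. Choose non-breakpoints $\beta_1,\dots,\beta_K$ such that the vectors $\boldsymbol\sigma'(\beta_i)$ form a basis, and write $e_c=\sum_i\gamma_i\boldsymbol\sigma'(\beta_i)$. As $h\to0$,

$$\mathrm{SiLU}(y)\sum_i\frac{\gamma_i}h\big(\boldsymbol\sigma(\beta_i+hz)-\boldsymbol\sigma(\beta_i)\big)\longrightarrow\mathrm{SiLU}(y)\,z\,e_c$$

uniformly on bounded sets. Thus $2K$ one-sided neurons place one SwiGLU neuron in slot $c$ alone. ∎

### A.2 Proofs in Section 4.2

#### A.2.1 Proof of Theorem 4.4

The class $\mathcal E_{b,0}$ is given by one unit of rank one. Applying Theorem 4.2 in both directions, with a single slot, shows that static layers are equivalent to $\mathcal E_{b,0}$.

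Each slot output $F_c$ of a gated layer is a static layer. Replacing it by an $\mathcal E_{b,0}$-layer and keeping the gates gives a simulation in $\mathcal E_{b,K}$.

Conversely, Theorem 4.2 places the experts of an $\mathcal E_{b,\kappa}$-layer in $\kappa$ independent slots, and we copy their gates. The remaining slot outputs are bounded by $R^C$. They are switched off by the constant logit $0$ for tanh, or $-C'\log R$ for sigmoid.

Now let $\sigma$ be a spline as in the statement. It is a polynomial of degree at most $k$ plus a linear combination of functions $(t-s)_+^j$ with $1\le j\le k$. The polynomial is an exact combination of $\mathrm{ReLU}^k$, and the other terms are cheap for $\mathrm{ReLU}^k$ by finite differences.

In the other direction, Lemma A.1 shows that $g(t)=\mathrm{sgn}(t)t^k$ is cheap for $\sigma$. On $[-R,R]$, the power $t^k$ is a linear combination of $g(t+jR)=(t+jR)^k$, $j\in[k+1]$, with coefficients independent of $R$. Hence $\mathrm{ReLU}^k=(g+t^k)/2$ is cheap for $\sigma$. The unit $\sigma(y)$ is therefore equivalent to $\mathcal S_k$.

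Multiplying this last approximation by $z=y$ shows that $\sigma(y)z$ simulates $\mathcal S_{k+1}$. The reverse simulation follows from (5), since an antiderivative of $\sigma$ is a spline of degree $k+1$. ∎

#### A.2.2 Approximating a Corner

**Lemma A.5.** *If $u'$ is a trigonometric polynomial of degree at most $n$, then $\|u'\|\le\sqrt2\,(n+1)\|u\|$ in $L^2[-\pi,\pi]$.*

*Proof.* Let $s(y)=y-2\sum_{k\le n}(-1)^{k+1}\sin(ky)/k$, the tail of the Fourier series of $y$. Then

$$\|s\|^2=4\pi\sum_{k>n}k^{-2}\ge\frac{4\pi}{n+1},\qquad\|s'\|^2=2\pi(2n+1).$$

Thus $\|s'\|\le(n+1)\|s\|$. Write $u=v+as$, where $v$ is a trigonometric polynomial of degree at most $n$. Then $v\perp s$ and $\|v'\|\le n\|v\|$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

**Lemma A.6 (Corner lemma).** *On $[-2\pi,2\pi]^d$, let $T_0(x)=\prod_{i=1}^d(A_i+B_i\mathbf 1_{x_i>0})$ with $|B_i|\ge1$. Let $F$ be smooth and satisfy $P(\partial)F=0$ for some nonzero polynomial $P$ of degree at most $N$, where $N\ge1$. Then*

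$$\|T_0-F\|_{L^2}^2\ge\big(4\pi(2N+1)\big)^{-d}.$$

*Proof.* Let $Q=[-\pi,\pi]^d$. For $g\in L^2(2Q)$, define an operator on $L^2(Q)$ by

$$(\mathcal T_gv)(y)=\int_Qg(x-y)v(x)\,dx.$$

Its squared Hilbert–Schmidt norm is at most $(2\pi)^d\|g\|_{L^2}^2$.

Let $V_0$ consist of the functions $\prod_i(1+\cos x_i)^N\,w(x)$ on $Q$, where $w$ is a trigonometric polynomial of degree at most $N$ in each variable. Their extensions by zero are $C^N$. The operator $P(-\partial)$ is injective on compactly supported functions, as one sees by Fourier transformation. Hence $V=P(-\partial)V_0$ has dimension $(2N+1)^d$.

Members of $V$ are trigonometric polynomials on $Q$ of degree at most $2N$ in each variable. Integration by parts gives $\mathcal T_Fv=0$ for $v\in V$.

The operator $\mathcal T_{T_0}$ is a tensor product of one-dimensional operators $\mathcal T_i$ with $(\mathcal T_iv)'=-B_iv$. By Lemma A.5, each has least singular value at least $1/(\sqrt2(2N+1))$ on trigonometric polynomials of degree at most $2N$. Least singular values multiply under tensor products. Summing over an orthonormal basis of $V$ gives

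$$(2\pi)^d\|T_0-F\|_{L^2}^2\ge\|\mathcal T_{T_0-F}\|_{\rm HS}^2\ge(2N+1)^d\cdot2^{-d}(2N+1)^{-2d}.\qquad∎$$

#### A.2.3 Proof of Theorem 4.5

**The inclusions.** Finite differences give $\mathcal S_k\preceq\mathcal S_{k+1}$, and Theorem 4.2 gives $\mathcal S_k\preceq\mathcal E_{1,0}$. A constant gate or a zero expert gives $\mathcal E_{b,K}\preceq\mathcal E_{b,K+1}$. Finally, $\mathcal E_{b,K}\preceq\mathcal E_{b+1,0}$, because a gate can be written as one more tanh factor. For sigmoid, use $\mathrm{sigmoid}(t)=(1+\tanh(t/2))/2$ and note that constants are multiples of $\tanh1$.

It remains to separate consecutive levels. Strictness across each ellipsis then follows.

**The spline levels.** In dimension one, $t^{k+1}$ belongs to $\mathcal S_{k+1}$ at width two. A width-$m$ member of $\mathcal S_k$ is a polynomial of degree at most $k$ on some interval of length $2/(m+1)$. By scaling, its $L^2$ error on that interval is at least $c(m+1)^{-k-3/2}$. Its exponent is therefore finite.

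**Approximating $T$ with $K+1$ gates.** Let $d=b+1$. Replacing $\phi_\infty$ by $\phi(\lambda\,\cdot)$ changes $T$ by $O(\lambda^{-1/2})$ in $L^2$. The factor in $x_1$ is then a sum of $K+1$ gates. The product of the other factors is an expert of bounded width. Since $\lambda$ may be any power of $m$, the exponent for $\mathcal E_{b,K+1}$ is infinite.

**A corner missed by $K$ gates.** Let $F\in\mathcal E_{b,K}^{(m,B)}$. Put $\Theta=\{\theta_0,\dots,\theta_K\}$, let $g$ be the least gap in $\Theta\cup\{-1,1\}$, and set $\eta=g/(2\sqrt d)$.

Each nonconstant gate logit vanishes on a hyperplane. Its unit normal has a coordinate of modulus at least $1/\sqrt d$. On each grid line in that coordinate direction, at most one point of $\Theta^d$ is at distance less than $\eta$ from the hyperplane. The $K$ hyperplanes thus exclude at most $K(K+1)^{d-1}<(K+1)^d$ points. Hence some $x^*\in\Theta^d$ is at distance at least $\eta$ from all of them.

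Let $Q^*\subset\Omega$ be the cube with center $x^*$ and half-side $\eta/(2\sqrt d)$. After a translation and a fixed dilation, $T|_{Q^*}$ has the form required in Lemma A.6.

**Replacing the gates by polynomials.** On $Q^*$, every logit can be written $s(1+\zeta(x))$, where $s\in\mathbb R$, $\zeta$ is affine and $|\zeta|\le1/2$. The function $\phi$ is holomorphic and bounded on the double sector

$$\{s(1+\zeta):s\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le3/4\},$$

because its poles are purely imaginary and it has finite limits at both ends of the sector. Its Taylor polynomial of degree $D$ in $\zeta$ therefore has error at most $C(2/3)^D$, uniformly in $s$.

Each expert is bounded by $mB$. Substituting these polynomials for the gates gives a smooth function $\widetilde F$ with

$$\sup_{Q^*}|F-\widetilde F|\le CmB(2/3)^D.$$

Every term of $\widetilde F$ is a polynomial of degree at most $D$ times a function of $d-1$ linear forms. It is annihilated by $(v^\top\nabla)^{D+1}$ for any nonzero $v$ in the common kernel of those forms. The product of these operators is nonzero, annihilates $\widetilde F$, and has order at most $(K+1)m(D+1)$. Lemma A.6 now gives

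$$\|T-F\|_{L^2(\Omega)}\ge c\,\big(m(D+1)\big)^{-d/2}-CmB(2/3)^D.$$

For $B\le Mm^M$, take $D=\lceil C'\log m\rceil$ with $C'$ large. For large $m$ the error is then at least $c'(m\log m)^{-d/2}$. Only the constant $c'$ depends on $M$, so

$$\alpha_{\mathcal E_{b,K}}(T)\le\frac d2=\frac{b+1}2.\qquad∎$$
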